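# Sharp radii in local conditions for global convergence of gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kurdyka–Łojasiewicz inequality with parameter function $\theta$, imposed only on the ball of radius $\theta(f(x_0))$ around the starting point, forces the gradient flow of a non-negative function $f$ to converge to a global minimiser. We study by which factor this ball must be enlarged for gradient descent with constant step-size $\tau<2/L$, when $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$ and $\theta$ is concave. No enlargement is needed if and only if $\tau L\le1$. As $\tau L\uparrow2$, the optimal factor stays bounded for $n=1$, is asymptotic to $\sqrt{2/3}\,(2-\tau L)^{-1/2}$ for $n=2$, and is asymptotic to $(2-\tau L)^{-1/2}$ for $n\ge3$. The lower bounds come from functions that turn the oscillation of the iterates across a valley into a long drift along it. In the plane, these functions satisfy a Polyak–Łojasiewicz inequality with condition number tending to one.

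## 1. Introduction

Let $f\colon\mathbb R^n\to[0,\infty)$ have an $L$-Lipschitz gradient, and consider *gradient descent*

$$y_{k+1}=y_k-\tau\nabla f(y_k),\qquad y_0=x_0. \tag{1.1}$$

Throughout, $h:=\tau L$ lies in the stable range $(0,2)$, so that $f(y_k)$ is non-increasing. We ask how far from $x_0$ one has to control $f$ to be sure that (1.1) converges to a global minimiser.

### The local Kurdyka–Łojasiewicz condition

A *parameter function* is a function $\theta\in C([0,\infty))\cap C^1((0,\infty))$ with $\theta(0)=0$ and $\theta'>0$.

**Definition 1.1** (Condition $(A_\rho)$). Let $\rho>0$. A point $x_0$ and a radius $r>0$ satisfy Condition $(A_\rho)$ with parameter function $\theta$ if $\rho\,\theta(f(x_0))\le r$ and

$$\theta'(f(x))\,|\nabla f(x)|\ge1 \tag{KŁ}$$

for all $x\in B_r(x_0)\cap\{0<f\le f(x_0)\}$.

The case $\rho=1$ is Condition $(A)$ of Dello Schiavo, Maas and Pedrotti [6], who work in complete metric spaces and extend criteria of Oymak and Soltanolkotabi [12] and Chatterjee [3]. By [6, Thm. 1.4], under $(A_1)$ a gradient flow $(\gamma_t)_{t\ge0}$ from $x_0$ stays in $\overline{B_r(x_0)}$, converges to a zero of $f$, and satisfies

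$$|\gamma_t-x_0|\le\theta(f(x_0))-\theta(f(\gamma_t)),\qquad 0\le t\le\infty. \tag{1.2}$$

By [6, Thm. 1.6], the same conclusions hold for proximal point sequences as soon as $r>\theta(f(x_0))$, provided the proximal problems have minimisers. For the implicit scheme, the sharp radius is thus independent of the step-size.

### The explicit scheme

Gradient descent is not covered in [6]. For concave $\theta$, the classical trapping argument (see, e.g., [2]) gives

$$\theta(f(y_k))-\theta(f(y_{k+1}))\ge\big(1-\tfrac h2\big)|y_{k+1}-y_k| \tag{1.3}$$

whenever (KŁ) holds at $y_k$. This leads to the factor $\rho=2/(2-h)$. It accounts for the doubled radius at $h=1$ in [12, §5] (see also [7]), and for the need in [3] to let $\tau\to0$ as $r\downarrow\theta(f(x_0))$. We show that this loss can be removed for $h\le1$, and that a loss of the order of its square root is unavoidable near $h=2$ when $n\ge2$.

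### 1.1. Main results

**Definition 1.2** (Critical factor). Let $\rho_n(h)$ be the infimum of all $\rho>0$ with the following property. Whenever $f\colon\mathbb R^n\to[0,\infty)$ has an $L$-Lipschitz gradient and $(A_\rho)$ holds with a concave parameter function, the sequence (1.1) with $\tau=h/L$ converges to a global minimiser of $f$.

**Theorem 1.3** (The critical factor).

1. *(short steps)* For $0<h\le1$ and all $n$, we have $\rho_n(h)=1$.
2. *(long steps)* For $1<h<2$, we have $\rho_1(h)=h$ and, for all $n$,
$$h\le\rho_n(h)\le\min\Big\{\frac h{2-h},\ 3+\frac1{\sqrt{2-h}}\Big\}.$$
3. *(sharp asymptotics)*
$$\lim_{h\uparrow2}\sqrt{2-h}\;\rho_n(h)=\begin{cases}\sqrt{2/3}&\text{if }n=2,\\ 1&\text{if }n\ge3.\end{cases}$$

The lower bounds are proved with functions, depending on $h$, on which (1.1) converges to a local minimiser that is not global.

The choice $\theta(u)=2\sqrt{u/\alpha}$ corresponds to Chatterjee's local Polyak–Łojasiewicz (PŁ) criterion. Let $\alpha(x_0,r)$ be the infimum of $|\nabla f|^2/f$ over $B_r(x_0)\cap\{0<f\le f(x_0)\}$. This quotient never exceeds $2L$.

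**Corollary 1.4.** Consider the criterion $\alpha(x_0,r)\,r^2\ge Cf(x_0)$ for non-negative functions with $L$-Lipschitz gradient.

1. If $h\le1$, then $C=4$ guarantees convergence of (1.1) to a global minimiser. If $1<h<2$, no $C<4h^2$ does.
2. In the plane, the infimum of the constants $C$ that guarantee such convergence is $(\frac83+o(1))/(2-h)$ as $h\uparrow2$. The counterexamples satisfy $\alpha(x_0,r)\ge(2-o(1))L$.

The dimension-free upper bounds require neither concavity of $\theta$ nor a Lipschitz bound outside the ball. Put

$$\Lambda(h):=\max\Big\{1,\frac h{2-h}\Big\},\qquad \bar\rho(h):=\min\Big\{\Lambda(h),\ 3+\frac1{\sqrt{2-h}}\Big\}.$$

**Theorem 1.5** (Convergence of gradient descent). Let $f\ge0$ be a $C^1$ function on a Hilbert space whose gradient is $L$-Lipschitz on $\overline{B_r(x_0)}$. Suppose that $h=\tau L\in(0,2)$ and that $(A_{\bar\rho(h)})$ holds for some parameter function $\theta$. Then:

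1. *(confinement)* $y_k\in\overline{B_r(x_0)}$ for all $k$;
2. *(convergence)* $y_\infty:=\lim_k y_k$ exists and $f(y_\infty)=0$;
3. *(length bound)* $|y_{k+1}-y_k|\le\Lambda(h)\big(\theta(f(y_k))-\theta(f(y_{k+1}))\big)$ for all $k$.

The length bound is an equality for $f(x)=Lx^2/2$ and $\theta(u)=\sqrt{2u/L}$. No estimate of the length can therefore give the order $(2-h)^{-1/2}$. We use the cancellation between consecutive steps instead.

Recent sharp results on (1.1) under a global PŁ inequality concern the decay of $f(y_k)$; see Cortild and Ketels [4] and Hong and Ling [8]. For a global PŁ inequality and $h\le1$, our length bound can also be deduced from [4, (1)], which is proved by ascending from the new iterate along the gradient. We ascend along a different curve, which stays in the ball. Drift along a valley is also known at the edge of stability, where it is directed towards flatter minimisers; see, e.g., [11]. Our examples remain in the stable range, and their drift is caused by small ripples in the two walls of the valley, by analogy with flashing ratchets [13].

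### Plan of the work

Theorem 1.5 is proved in §2. The lower bounds are constructed in §3. In §4 we prove matching upper bounds in dimensions one and two and deduce Theorem 1.3 and Corollary 1.4. A smooth example and further comments follow in §5. The appendix contains a standard lemma on Moreau envelopes.

## 2. Convergence of gradient descent

Replacing $f$, $\theta$, $\tau$ by $f/L$, $\theta(L\,\cdot)$, $h$, we may take $L=1$. We write

$$q:=h-1,\qquad\delta:=2-h,\qquad\text{so that }1-q^2=h\delta.$$

Along (1.1) we put $f_k:=f(y_k)$, $s_k:=\theta(f_k)$, $g_k:=\nabla f(y_k)$, and

$$c_k:=y_k-g_k,\qquad D_k:=c_k-c_{k+1}=qg_k+g_{k+1}.$$

For $h$ near $2$, the point $c_k$ is almost the midpoint of the $k$-th step. The *Taylor bounds* are $|f(z)-f(x)-\langle\nabla f(x),z-x\rangle|\le\frac12|z-x|^2$.

In this section $f$ is as in Theorem 1.5, and (KŁ) holds on $B_r(x_0)\cap\{0<f\le f(x_0)\}$. We call $x$ *admissible* if

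$$f(x)\le f(x_0)\qquad\text{and}\qquad|x-x_0|+\max\{1,h\}\,\theta(f(x))\le r.$$

A short gradient step, read backwards, is a proximal step for $-f$; cf. [9, 10]. The next proof follows De Giorgi's variational interpolation [1, Ch. 3] of that step.

**Lemma 2.1** (One step). Let $x$ be admissible. Put $s:=\theta(f(x))$, $g:=\nabla f(x)$, $y:=x-hg$ and $\ell:=s-\theta(f(y))$. Then

$$|g|\le s\qquad\text{and}\qquad\ell\ge\min\{h,2-h\}\,|g|.$$

*Proof.* Since $f\ge0$, the gradient vanishes at every zero of $f$. We may thus assume $f(x)>0$, and then $g\ne0$ by (KŁ).

Fix $T\in(0,1)$ with $T|g|<s$, and set $c:=x-Tg$. Let $V:=\nabla f\circ\Pi$, where $\Pi$ is the projection onto $\overline{B_r(x_0)}$. The field $V$ is bounded and $1$-Lipschitz. By the contraction principle,

$$p_t=c+tV(p_t),\qquad0\le t\le T,$$

defines a Lipschitz curve with $p_0=c$ and $p_T=x$. Put $\phi(t):=|p_t-c|$. For $0<t<t'\le T$,

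$$V(p_{t'})-V(p_t)-\frac{p_{t'}-p_t}{t'}=\Big(\frac1{t'}-\frac1t\Big)(p_t-c).$$

The left-hand side has non-positive inner product with $p_{t'}-p_t$. Hence $\langle p_t-c,p_{t'}-p_t\rangle\ge0$, and so

$$\phi(t')^2\ge\phi(t)^2+|p_{t'}-p_t|^2.$$

Thus $\phi$ is non-decreasing and $|x-p_t|\le T|g|<s$. It follows that $p_t\in B_r(x_0)$, that $V(p_t)=\nabla f(p_t)$, and that $|\nabla f(p_t)|\ge(1-T)|g|>0$. In particular $f(p_t)>0$.

Since $\nabla f(p_t)=(p_t-c)/t$, we have $\frac{d}{dt}f(p_t)=|\nabla f(p_t)|\,\phi'(t)\ge0$ for a.e. $t$. So $f(p_t)\le f(x)$, and (KŁ) applies along the curve. Integration gives

$$s-\theta(f(p_t))\ge T|g|-\phi(t),\qquad0\le t\le T. \tag{2.1}$$

Suppose that $|g|>s$. Taking $t=0$ and $T\uparrow s/|g|$ shows that $f$ vanishes at $x-sg/|g|$. This is impossible, because the gradient there has norm at least $|g|-s$. Hence $|g|\le s$, and (2.1) holds for every $T\in(0,1)$.

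If $h\le1$, take $t=0$ and $T\uparrow h$ to conclude. If $h>1$, take $T\in(h/2,1)$, and choose $t\in(0,T)$ with $\phi(t)=(h-T)|g|=|y-c|$. Then $\langle p_t-c,y-p_t\rangle=-\frac12|y-p_t|^2$. As $y\in\overline{B_r(x_0)}$, the upper Taylor bound gives

$$f(y)\le f(p_t)+\tfrac12\big(1-\tfrac1t\big)|y-p_t|^2\le f(p_t).$$

Now (2.1) yields $\ell\ge(2T-h)|g|$, and we let $T\uparrow1$. ∎

Inequality (2.2) below is the two-point interpolation inequality of [14] for consecutive iterates; cf. [8, (2.8)]. We include its proof to check that it is local.

**Lemma 2.2** (Motion of the midpoints). In the setting of Lemma 2.1, let $h>1$ and $D:=qg+\nabla f(y)$. Then

$$f(x)-f(y)\ge\tfrac12h\delta|g|^2+\tfrac14|D|^2, \tag{2.2}$$

$$|D|\le(2+\delta^{-1/2})\,\ell. \tag{2.3}$$

*Proof.* The point $z:=y+D/2$ satisfies $z-x=-\frac h2g+\frac12(\nabla f(y)-g)$. Thus $|z-x|\le hs$, and $z\in\overline{B_r(x_0)}$. The Taylor bounds at $y$ and at $x$ give

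$$f(y)+\tfrac12\langle\nabla f(y),D\rangle-\tfrac18|D|^2\le f(z)\le f(x)-\tfrac12|g|^2+\tfrac12\big|\tfrac12D-qg\big|^2,$$

which rearranges to (2.2).

Condition $(A_1)$ holds at $x$ with radius $s$, unless $s=0$, when there is nothing to prove. The gradient flow from $x$ therefore stays in the ball and exists for all times. By (1.2), it provides a point $z'$ with $f(z')=f(y)$ and $|z'-x|\le\ell$. The lower Taylor bound then gives $f(x)-f(y)\le|g|\ell+\ell^2/2$. Together with (2.2),

$$|D|^2\le2\ell^2+4|g|\ell-2h\delta|g|^2\le\Big(2+\frac2{h\delta}\Big)\ell^2=\Big(2+\frac1h+\frac1\delta\Big)\ell^2.$$

This implies (2.3). ∎

*Proof of Theorem 1.5.* We show by induction that every iterate is admissible. For $y_0$ this follows from $\bar\rho\ge\max\{1,h\}$. If $y_0,\dots,y_k$ are admissible, Lemma 2.1 gives the length bound up to index $k$, and in particular $s_{k+1}\le s_k$.

If $\bar\rho=\Lambda$, then $|y_{k+1}-x_0|\le\Lambda(s_0-s_{k+1})\le r-\Lambda s_{k+1}$, as required. Otherwise $h>1$ and $\bar\rho=1+C$ with $C:=2+\delta^{-1/2}\ge3$. In this case

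$$|y_{k+1}-x_0|\le q|g_k|+\sum_{j<k}|D_j|+|g_0|\le s_k+C(s_0-s_k)+s_0\le r-2s_{k+1}.$$

This completes the induction and proves (1) and (3).

By (3) the sequence has finite length. So it converges, and $g_k\to0$. If $f(y_\infty)>0$, then $\theta'(f_k)$ stays bounded, contradicting (KŁ) at $y_k$. ∎

The last paragraph shows more generally that (1.1) converges to a zero whenever all its iterates are admissible.

## 3. Lower bounds

We first reduce the problem to making gradient descent travel far under a global inequality.

**Lemma 3.1** (Setting a trap). Let $f\colon\mathbb R^n\to[0,\infty)$ have a $1$-Lipschitz gradient and at least two zeros. Assume that (KŁ) holds on $\{f>0\}$ with $\theta$ concave. Let $f(x_0)>0$, and let $y_\infty$ be the limit of (1.1) with step-size $h'\in(0,2)$. Then

$$\rho_n(h)\ge\frac{|y_\infty-x_0|}{\theta(f(x_0))}\qquad\text{for all }h\in(h',2).$$

*Proof.* By Theorem 1.5 the limit exists and is a zero of $f$. Let $r<|y_\infty-x_0|$. Choose $0<r_1<r_2$ so that $\overline{B_{r_2}(y_\infty)}$ misses $B_r(x_0)$ and some zero of $f$, and so that no distance $|y_k-y_\infty|$ lies in $[r_1,r_2]$. Let $\chi\ge0$ be smooth, equal to $1$ on $B_{r_1}(y_\infty)$, and supported in $B_{r_2}(y_\infty)$.

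For small $\varepsilon>0$, the gradient of $f+\varepsilon\chi$ is Lipschitz with constant $L=h/h'$. This function agrees with $f$ on $B_r(x_0)$ and produces the same iterates for $\tau=h'=h/L$. Their limit $y_\infty$ is now a local minimiser with value $\varepsilon$, whereas the minimum is $0$. ∎

For $f(\xi)=\frac12\max\{\xi_1,0\}^2$, $\theta(u)=\sqrt{2u}$ and $x_0=(1,0,\dots,0)$, we have $|y_\infty-x_0|=\max\{1,h'\}$. Letting $h'\uparrow h$ gives

$$\rho_n(h)\ge\max\{1,h\}. \tag{3.1}$$

The main construction is the following.

**Proposition 3.2** (Long drift). Let either $n=2$ and $\beta=\frac32$, or $n=3$ and $\beta\in(1,\frac32]$. For all small $\delta>0$ there exist $f$, $\theta$, $x_0$ as in Lemma 3.1 such that, with step-size $2-\delta$,

$$\theta(f(x_0))\le1+o(1)\qquad\text{and}\qquad|y_\infty-x_0|\ge\frac{1-o(1)}{\sqrt{\beta\delta}}\qquad\text{as }\delta\downarrow0.$$

For $n=2$ one can take $\theta(u)=\big(2u(1+16\sqrt\delta)\big)^{1/2}$.

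We prescribe a self-similar zigzag and interpolate it by the Moreau envelope of a maximum of concave quadratics. This way of interpolating is standard; cf. [5, 14]. The difficulty is to obtain (KŁ) *everywhere*, with $\theta(u)$ close to $\sqrt{2u}$.

### 3.1. The orbit

Let $h=2-\delta$, and set

$$\lambda:=1-2\delta,\qquad v:=\sqrt{\delta/\beta},\qquad a:=\Big(\frac1\delta-\frac32\Big)v,\qquad b:=\frac\delta{2(1-\delta)}.$$

For small $\delta$ we have $\beta v^2=\delta<2b\le2\delta$ and $0<b/a<v$. Choose $N\in\mathbb N$ with $\omega:=\lambda^N\in[\frac12\delta^{1/4},\delta^{1/4}]$. For $0\le k\le N$ define

$$c_k:=\lambda^k\big(a,(-1)^kb\big),\qquad g_k:=\lambda^k\big(v,(-1)^k\big),\qquad y_k:=c_k+g_k.$$

The identities $(1-\lambda)(a+v)=hv$ and $(1+\lambda)(1+b)=h$ show that $y_{k+1}=y_k-hg_k$. All the $c_k$ lie in the long thin rectangle

$$K:=[\omega a,a]\times[-b,b].$$

For $0\le j\le N$ let

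$$Q_j(\xi):=\langle g_j,\xi-c_j\rangle-\tfrac14(\xi_1-\lambda^ja)^2.$$

Completing the square,

$$\lambda^{-j}Q_j(\xi)=(-1)^j\xi_2+\lambda^j(v^2-b)-\frac{\big(\xi_1-\lambda^j(a+2v)\big)^2}{4\lambda^j}. \tag{3.2}$$

In particular, $Q_j\le b+v^2\le2\delta$ on $K$. The even $Q_j$ will form the upper wall of the valley, and the odd ones the lower wall.

**Lemma 3.3.** For small $\delta$ we have $Q_j(c_k)\le0$ for all $j,k$. If $k-j$ is odd, then $Q_j(c_k)\le-\gamma$, where $\gamma:=(\beta-1)v^2\omega^2$.

*Proof.* Put $d:=a(\lambda^{k-j}-1)$. If $k-j$ is odd, then

$$\lambda^{-2j}Q_j(c_k)=-2b+\Big(v-\frac ba\Big)d-\frac{d^2}4\le-2b+v^2\le-(\beta-1)v^2.$$

If $k-j$ is even, then $\lambda^{-2j}Q_j(c_k)=(v+b/a)d-d^2/4$. This is non-positive when $d\le0$ or $d\ge4(v+b/a)$. The first case covers $k\ge j$. For $k\le j-2$,

$$d\ge a(\lambda^{-2}-1)=4v\big(1+\tfrac32\delta+O(\delta^2)\big),\qquad4\Big(v+\frac ba\Big)=4v\big(1+\tfrac\beta2\delta+O(\delta^2)\big).$$

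Since $\beta<3$, the second case applies. ∎

### 3.2. The construction in the plane

Let $\beta=\frac32$, and define

$$H:=\max\{0,Q_0,\dots,Q_N\},\qquad f(x):=\min_{\xi\in K}\big\{H(\xi)+\tfrac12|x-\xi|^2\big\}.$$

By Lemma 3.3, $H(c_k)=Q_k(c_k)=0$, and $\nabla Q_k(c_k)=g_k$. Lemma A.1 shows that $f\ge0$ has a $1$-Lipschitz gradient, and that

$$f(c_k)=0,\qquad\nabla f(y_k)=g_k,\qquad f(y_k)=\tfrac12\lambda^{2k}(1+v^2). \tag{3.3}$$

We claim that the walls do not overlap: $Q_i$ and $Q_j$ are never both positive if $i-j$ is odd. We add the two instances of (3.2) and use $X^2/s+Y^2/t\ge(X-Y)^2/(s+t)$ to get

$$\frac{\lambda^{-i}Q_i+\lambda^{-j}Q_j}{\lambda^i+\lambda^j}\le v^2-b-\frac{(a+2v)^2}4\Big(\frac{\lambda^i-\lambda^j}{\lambda^i+\lambda^j}\Big)^2\le\frac34v^2-b<0.$$

The second inequality uses $a+2v\ge v/\delta$ and $|\lambda^i-\lambda^j|/(\lambda^i+\lambda^j)\ge(1-\lambda)/(1+\lambda)\ge\delta$. The last one uses $\frac34v^2=\delta/2$. This proves the claim.

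Now let $x\in\mathbb R^2$, let $\xi$ be the minimiser defining $f(x)$, and let $g:=\nabla f(x)=x-\xi$. If $H(\xi)=0$, then $2f(x)=|g|^2$.

If $H(\xi)>0$, all active indices have the same parity. Suppose they are even; the odd case is symmetric. Then (3.2) and $v^2-b<b$ give $\xi_2>-b$, so normal vectors to $K$ at $\xi$ have non-negative second component. By (A.1), the second component of $g$ is at least $\omega$. Hence

$$2f(x)=2H(\xi)+|g|^2\le\big(1+4\delta/\omega^2\big)|g|^2\le(1+16\sqrt\delta)\,|g|^2.$$

This is (KŁ) on $\{f>0\}$, with the function $\theta$ given in Proposition 3.2.

### 3.3. The construction in space

For $\beta<\frac32$ the walls overlap and create bumps on the floor of the valley. We use a third variable to supply a direction of descent from each bump, without changing the gradients along the orbit.

We regard $c_k,g_k,y_k$ as vectors in $\mathbb R^2\times\{0\}$. Put $\varepsilon:=\frac12\sqrt{\omega\gamma}$, which is of order $\delta^{7/8}$ for fixed $\beta$. On $\mathbb R^3$ define

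$$\hat Q_j(\xi):=Q_j(\xi_1,\xi_2)-\tfrac14\xi_3^2,\qquad M_k(\xi):=\tfrac14(\lambda^ka-\xi_1)(\xi_1-\lambda^{k+1}a)+\varepsilon\xi_3,$$

for $0\le j\le N$ and $0\le k<N$. Let $H$ be the maximum of $0$ and all these functions, and set

$$\hat K:=K\times(-\infty,0],\qquad f(x):=\min_{\xi\in\hat K}\big\{H(\xi)+\tfrac12|x-\xi|^2\big\}.$$

Each $M_k$ is non-positive at every $c_j$, and is at most $v^2/4$ on $\hat K$. Thus $H\le2\delta$ on $\hat K$, and Lemma A.1 again shows that $\nabla f$ is $1$-Lipschitz and that (3.3) holds.

**Lemma 3.4.** Let $\delta$ be small, and let $\xi$ be the minimiser defining $f(x)$. If $H(\xi)>0$, then $|\nabla f(x)|\ge\varepsilon/2$.

*Proof.* By (A.1), $\nabla f(x)$ is a convex combination of the gradients of the active $\hat Q_j$ and $M_k$, plus a normal vector to $\hat K$. These gradients have third components $-\xi_3/2\ge0$ and $\varepsilon$, respectively, and the normal vector has non-negative third component. If $\xi_3\le-2\varepsilon$, it follows that $\partial_3f(x)\ge\varepsilon$.

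Suppose that $\xi_3>-2\varepsilon$. In the plane, consider the points $c_k':=c_k-\big(0,(-1)^k\gamma/2\big)$. Their second coordinates lie in $(-b,b)$, and Lemma 3.3 gives

$$Q_j(c_k')\le-\omega\gamma/2=-2\varepsilon^2\qquad\text{for all }j,k.$$

Choose $k$ and $p\in[c_k',c_{k+1}']$ with $p_1=\xi_1$. As $Q_j+\frac14\xi_1^2$ is affine, we obtain for every $j$

$$Q_j(p)\le-2\varepsilon^2+\tfrac14(\lambda^ka-\xi_1)(\xi_1-\lambda^{k+1}a)<M_k(\xi)\le H(\xi).$$

Assume that $\xi_2\ge p_2$; the other case is symmetric. For odd $j$, the function $Q_j$ decreases in $\xi_2$, so $\hat Q_j(\xi)\le Q_j(p)<H(\xi)$. Only even indices can therefore be active. Moreover $\xi_2>-b$, so the normal vector has non-negative second component.

Let $t$ be the total weight of the $\hat Q_j$ in the convex combination. Then $\partial_2f(x)\ge t\omega$ and $\partial_3f(x)\ge(1-t)\varepsilon$. Since $\omega\ge\varepsilon$, one of these is at least $\varepsilon/2$. ∎

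We have $2f(x)=2H(\xi)+|\nabla f(x)|^2$ and $H(\xi)\le2\delta$. Lemma 3.4 therefore gives $|\nabla f|\ge\sigma(f)$ on $\mathbb R^3$, where

$$\sigma(u):=\min\Big\{\sqrt{2u},\ \max\big\{\varepsilon/2,\sqrt{2(u-2\delta)_+}\big\}\Big\}.$$

The function $\sigma$ is continuous and non-decreasing. It is obtained from $\sqrt{2u}$ by inserting a plateau of length $2\delta$ at height $\varepsilon/2$. Hence $\theta(u):=\int_0^u dt/\sigma(t)$ is a concave parameter function, (KŁ) holds on $\{f>0\}$, and

$$\theta(u)\le\sqrt{2u}+4\delta/\varepsilon=\sqrt{2u}+O(\delta^{1/8}).$$

*Proof of Proposition 3.2.* In both constructions, (3.3) shows that $y_0,\dots,y_N$ are the iterates from $x_0:=y_0$. It also gives $\theta(f(y_0))\le1+o(1)$ and $\theta(f(y_N))=o(1)$. Theorem 1.5, applied at $y_N$, yields $|y_\infty-y_N|=o(\delta^{-1/2})$. On the other hand,

$$|y_N-y_0|\ge(1-\omega)a=(1-o(1))(\beta\delta)^{-1/2}.\qquad∎$$

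## 4. Upper bounds in dimensions one and two

In this section $\nabla f$ is $1$-Lipschitz on the whole space, $\theta$ is concave, and $f(x_0)>0$.

**Proposition 4.1.** For $1<h<2$ we have $\rho_1(h)\le h$.

*Proof.* Assume $(A_\rho)$ with $\rho>h$. We may take $x_0=0$ and $f'(0)<0$. By (KŁ), $f$ decreases from $0$ to a first zero $z\le s_0$. Let $I=[0,z']$ be the component of $\{f\le f(0)\}\cap[0,hs_0]$ that contains $0$.

We have $f'\ge0$ on $[z,z']$. Indeed, if $f'(x)<0$ there, then $f$ has a positive interior maximum on $[z,x]$, contradicting (KŁ).

Let $x\in I$ and $x^+:=x-hf'(x)$. By the upper Taylor bound, $f\le f(x)$ between $x$ and $x^+$. If $x\le z$, then $x\le x^+\le x+h(z-x)\le hs_0$. If $x\ge z$, then $x^+\le x$, and $x^+\ge0$ because $f>f(0)$ immediately to the left of $0$. In both cases $x^+\in I$.

The iterates thus stay in $I$. By (1.3) they converge to a critical point, which is a zero by (KŁ). ∎

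In the plane, the zeros of $f$ must separate the two walls along most of a long drift. This rules out the overlap used in §3.3 and improves the constant $\frac14$ in (2.2) to $\frac38$.

**Proposition 4.2.** We have $\limsup_{h\uparrow2}\sqrt{2-h}\,\rho_2(h)\le\sqrt{2/3}$.

*Proof.* Let $h\in[\frac32,2)$ and $\bar\delta:=h\delta/2$. After rescaling $f$ to $s_0^{-2}f(s_0\,\cdot)$ and $\theta$ to $s_0^{-1}\theta(s_0^2\,\cdot)$, we may assume $s_0=1$.

We claim that for each $\nu>0$ there is a constant $C_\nu$, depending only on $\nu$, with the following property. If $|y_k-x_0|\le r-10$ for all $k\le m$, then

$$|c_m-c_0|\le C_\nu+\big(\sqrt{2/3}+\nu\big)\bar\delta^{-1/2}. \tag{4.1}$$

This suffices. Indeed, Lemma 2.1 gives $|y_{m+1}-x_0|\le|c_m-c_0|+2$. If $r$ exceeds the right-hand side of (4.1) by $12$, induction shows that all iterates are admissible, so they converge to a zero. Finally, $\bar\delta/\delta\to1$ as $h\uparrow2$.

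*Step 1: basic estimates.* Write $G_k:=|g_k|$ and $\Delta_k:=f_k-f_{k+1}$. Since $f\ge0$, we have $|\nabla f|^2\le2f$, so $\sqrt{2f}$ is $1$-Lipschitz. Concavity gives $u\theta'(u)\le\theta(u)\le1$ for $0<u\le f_0$. Together with (KŁ) and Lemma 2.1, this yields

$$f\le|\nabla f|\ \text{ on }B_r(x_0)\cap\{f\le f_0\},\qquad f_k\le G_k\le1,\qquad\Delta_k\le G_k(s_k-s_{k+1}). \tag{4.2}$$

Moreover,

$$|D_k|\le2\sqrt{\Delta_k},\qquad G_k|D_k|\le\bar\delta^{-1/2}\Delta_k,\qquad f(c_k)\le|\nabla f(c_k)|\le2\sqrt{\Delta_k}. \tag{4.3}$$

The first two bounds follow from (2.2). For the third, note that $f(c_k)\le f_k-G_k^2/2$, so (4.2) applies at $c_k$. The vector $p:=\nabla f(c_k)$ satisfies $|p-g_k|\le G_k$, hence $2\langle p,g_k\rangle\ge|p|^2$. Since $q\ge\frac12$,

$$f_{k+1}\le f(c_k)-q\langle p,g_k\rangle+\tfrac12q^2G_k^2\le f_k-\tfrac14|p|^2.$$

*Step 2: reduction to slow steps.* Fix $\eta\in(0,1)$, and consider a step $k<m$ with $0<f_k\le\eta$. If $G_k^2\ge f_k/3$, then (4.3) gives

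$$|D_k|\le2\sqrt{3/\bar\delta}\,\big(\sqrt{f_k}-\sqrt{f_{k+1}}\big).$$

Otherwise $f(c_k)\ge f_k-\frac32G_k^2\ge f_k/2$, so (KŁ) at $c_k$ gives $1\le2\sqrt{\Delta_k}\,\theta'(f_k/2)$. Then

$$|D_k|\le4\Delta_k\,\theta'(f_k/2)\le8\big(\theta(f_k/2)-\theta(f_{k+1}/2)\big).$$

The steps with $f_k\le\eta$ therefore contribute at most $8+2\sqrt{3\eta/\bar\delta}$ to $|c_m-c_0|$.

Fix a small $\kappa>0$. At most $1/\kappa$ steps have $\Delta_k>\kappa$, and each contributes at most $2$. We call the remaining steps $k<m$ *slow*. They satisfy $f_k>\eta$ and $\Delta_k\le\kappa$, and they form at most $1+1/\kappa$ runs of consecutive indices.

From now on $\kappa$ is sufficiently small in terms of $\eta$. We write $o(1)$ for quantities that tend to $0$ as $\kappa\to0$ with $\eta$ fixed, uniformly in all other data. Since $\delta^2\le\bar\delta$, every slow step satisfies

$$G_k>\eta,\qquad D_k=o(1),\qquad g_k+g_{k+1}=D_k+\delta g_k=o(1). \tag{4.4}$$

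*Step 3: free steps.* Put

$$E_k:=f_k-\tfrac12G_k^2\ge0,\qquad z_k:=c_k+2g_k,\qquad R_k:=2\sqrt{G_k^2+E_k},\qquad U_k:=B_{R_k}(z_k).$$

Then $2G_k\le R_k<3$. The lower Taylor bound at $y_k$ reads $f(w)\ge\frac14R_k^2-\frac12|w-z_k|^2$. Thus $\sqrt{2f}\ge R_k/2$ on $\overline{B_{R_k/2}(z_k)}$. As $\sqrt{2f}$ is $1$-Lipschitz,

$$\sqrt{2f(w)}\ge\min\big\{R_k/2,\ R_k-|w-z_k|\big\}\qquad\text{for all }w. \tag{4.5}$$

In particular $f>0$ on $U_k$. We call a slow step $k$ *free* if $U_k\cap U_{k+1}=\varnothing$.

Let $k$ be free, and drop the index $k$. Let $e$ be the component of $D$ along $g$, and let $d$ be the length of its orthogonal component. Then

$$G_{k+1}^2=(qG-e)^2+d^2,\qquad R_{k+1}^2=4E+2G^2+2G_{k+1}^2-4\Delta,\qquad z_k-z_{k+1}=2hg-D.$$

Put $A:=2hG-e$ and $A':=|z_k-z_{k+1}|=\sqrt{A^2+d^2}$. Then $0<A\le A'\le4G+|D|$. Disjointness of the discs gives $R_{k+1}\le A'-2G$, whence

$$R_{k+1}^2\le(2qG-e)^2+d^2-\frac{4Gd^2}{A+A'}\le(2qG-e)^2+\big(\tfrac12+o(1)\big)d^2.$$

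We compare this with the formula for $R_{k+1}^2$ and discard a term $e^2/4$ to obtain

$$\Delta\ge E+\bar\delta G^2+\big(\tfrac38-o(1)\big)d^2. \tag{4.6}$$

Therefore $E\le\Delta$ and $d\le(\sqrt{2/3}+o(1))\,\bar\delta^{-1/2}\Delta/G$.

To estimate $e$, we compute $G^2-G_{k+1}^2$ in two ways:

$$2\bar\delta G^2+2qGe-|D|^2=2\Delta-2E+2E_{k+1}.$$

If $k+1$ is also free, then $E_{k+1}\le\Delta_{k+1}$, and (2.2) gives $G|e|\le8(\Delta_k+\Delta_{k+1})$. Using (4.2), we conclude that whenever $k$ and $k+1$ are free,

$$|D_k|\le\big(\sqrt{2/3}+o(1)\big)\bar\delta^{-1/2}(s_k-s_{k+1})+\frac8\eta(\Delta_k+\Delta_{k+1}). \tag{4.7}$$

*Step 4: free steps cover the displacement.* Let $\{i,\dots,j\}$ be a run of slow steps. We shall find a set $\mathcal N$ of indices $k$ in the run, with $k$ and $k+1$ both free, such that

$$|c_j-c_i|\le24+\sum_{k\in\mathcal N}|D_k|. \tag{4.8}$$

Choose coordinates with $c_i=(0,0)$ and $c_j=(l,0)$, where we may assume $l>24$. Let $P$ be the polygonal path through $c_i,\dots,c_j$. Close it to a loop by three segments through $(l,Z)$ and $(0,Z)$, where the height $Z$ is more than $10$ above all of $P$. Let $W(w)$ be the winding number of this loop around $w$.

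By (4.3), $\sqrt{2f}\le\varepsilon:=4\kappa^{1/4}<\eta$ on $P$. By (4.5), $P$ therefore misses the discs

$$U_k^-:=B_{R_k-\varepsilon}(z_k),\qquad i\le k\le j.$$

Call an index $k$ in the run *central* if the abscissa of $c_k$ lies in $[10,l-10]$. In that case all $k'$ with $|k'-k|\le2$ belong to the run, and $U_{k'}$ is at distance at least $4$ from the three added segments. Hence $W$ is constant on $U_{k'}^-$. Define

$$\mathcal N:=\{k\text{ central}:\ W(z_k)\ne W(z_{k+1})\}.$$

(a) *If $k\in\mathcal N$, then $W(z_{k'})\ne W(z_{k'+1})$ also for $k'=k\pm1$.*

Indeed, (4.4) shows that $z_{k+2}-z_k$ and $z_{k+1}-z_{k-1}$ are $o(1)$. So $z_{k+2}\in U_k^-$ and $z_{k-1}\in U_{k+1}^-$.

(b) *If $k\in\mathcal N$, then $k$ and $k+1$ are free.*

Let $k'\in\{k,k+1\}$ and suppose that $U_{k'}$ meets $U_{k'+1}$. Then $f$ has a positive minimum on the segment $S:=[z_{k'},z_{k'+1}]$.

Deform the loop by moving $P$ with the gradient flow for time $t$, joining its ends to the added segments along the trajectories of $c_i$ and $c_j$. By (1.2), no point moves by more than $1$. The moving points stay in $\{\sqrt{2f}\le\varepsilon\}$, which contains neither endpoint of $S$. So the winding numbers around these endpoints do not change.

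By (4.2), $\frac d{dt}f\le-f^2$ along the flow, so $f\le1/t$ on the image of $P$. For large $t$ this image misses $S$. The two joining trajectories and the added segments also miss $S$. Hence $W(z_{k'})=W(z_{k'+1})$, contrary to the definition of $\mathcal N$ or to (a).

(c) *Every $t\in[12,l-12]$ is within distance $1$ of the abscissa of some $c_k$ with $k\in\mathcal N$.*

Suppose not, and put $\zeta:=\eta/20$. We claim that, for every $w=(t,t')$ with $t'\le Z-5$, the function $W$ takes a single value on more than half of the area of $B_\zeta(w)$.

This is clear if the disc misses $P$. Otherwise it lies in $B_{3\zeta}(c_k)$ for some central $k\notin\mathcal N$. Consider a point $x$ of the disc with $|\langle x-c_k,g_k\rangle|\ge G_k\zeta/4$. For one choice of sign,

$$|x-(c_k\pm2g_k)|^2\le4G_k^2-G_k\zeta+9\zeta^2\le(2G_k-\zeta/8)^2.$$

By (4.4), $z_{k+1}=c_k-2g_k+o(1)$ and $R_{k+1}\ge2G_k-o(1)$. Hence $x\in U_k^-\cup U_{k+1}^-$, and $W$ is constant on this union. The remaining points of the disc lie in a strip of width $\zeta/2$, so their area is at most $\zeta^2<\pi\zeta^2/2$. This proves the claim.

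The area of each level set of $W$ within $B_\zeta(w)$ is continuous in $w$. The majority value is thus locally constant in $t'$, hence constant. But it equals $0$ far below $P$ and $\pm1$ at $t'=Z-5$. This contradiction proves (c).

Now start at any $k\in\mathcal N$ and follow the run until the first non-central index. By (a), all steps taken belong to $\mathcal N$. Their horizontal projections cover the interval from the abscissa of $c_k$ to one of the ends of $[10,l-10]$. The part of $[10,l-10]$ outside all such intervals is itself an interval, and by (c) its length is at most $4$. Together with (b), this proves (4.8).

*Step 5: conclusion.* The last step of each run contributes at most $2$. Summing (4.7) and (4.8) over the runs and adding the contributions from Step 2, we get

$$|c_m-c_0|\le8+\frac2\kappa+26\Big(1+\frac1\kappa\Big)+\frac{16}\eta+\Big(\sqrt{2/3}+2\sqrt{3\eta}+o(1)\Big)\bar\delta^{-1/2}.$$

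Choosing first $\eta$ and then $\kappa$ small gives (4.1). ∎

*Proof of Theorem 1.3.* Assertions (1) and (2) follow from Theorem 1.5, (3.1) and Proposition 4.1. The upper bounds in (3) follow from Theorem 1.5 and Proposition 4.2.

For the lower bounds, apply Proposition 3.2 and Lemma 3.1 with step-size $h':=h-(2-h)^2$. For $n=3$, let $\beta\downarrow1$ after taking the limit in $h$. For $n>3$, add variables on which $f$ does not depend. ∎

*Proof of Corollary 1.4.* We may assume $f(x_0)>0$. With $\theta(u)=2\sqrt{u/\alpha(x_0,r)}$, the criterion is Condition $(A_\rho)$ for $\rho=\sqrt C/2$. The sufficiency statements thus follow from Theorems 1.3 and 1.5. The examples in (3.1) and §3.2 have square-root parameter functions, with $\alpha=2$ and $\alpha=2/(1+16\sqrt\delta)$ respectively. The trap of Lemma 3.1 does not change them on $B_r(x_0)$, and $L=h/h'\to1$. ∎

## 5. Comments on the assumptions

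The functions in Proposition 3.2 are only of class $C^{1,1}$, whereas [3] concerns $C^2$ functions. The order $(2-h)^{-1/2}$ persists for smooth functions.

**Example 5.1** (A smooth ratchet). There are smooth $20$-periodic functions $u_\pm$ with mean zero and $\sup|u_\pm'|<2$ such that

$$u_+(0)=9,\qquad u_-(9)=6,\qquad u_+(15)=1,\qquad u_-(16)=4.$$

Indeed, the smallest $2$-Lipschitz periodic functions with these values have integrals $-9$ and $-8$ over a period. The piecewise linear interpolants have integral $100$ and slopes of modulus at most $8/5$. Take convex combinations with mean zero, mollify, and restore the prescribed values by a small smooth correction of mean zero.

Let $F_\pm$ be periodic primitives of $u_\pm$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\frac14]$ and $\chi=1$ on $[\frac12,\infty)$. For $h=2-\delta$ define

$$f(\xi):=\frac{1-A\delta}2\,\xi_2^2-\frac\delta h\Big(\chi(\xi_2)F_+\big(\xi_1/\sqrt\delta\big)+\chi(-\xi_2)F_-\big(\xi_1/\sqrt\delta\big)\Big).$$

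There are constants $\mu<1$ and $M$, independent of $A$ and of small $\delta$, such that

$$|\partial_{11}f|\le\mu,\qquad|\partial_{12}f|\le M\sqrt\delta,\qquad|\partial_{22}f-1+A\delta|\le M\delta.$$

Take $A:=M+M^2/(1-\mu)$. Then $\|\nabla^2f\|\le1$ for small $\delta$. Also $f=(1+O(\delta))\,\xi_2^2/2$ and $\partial_2f=(1+O(\delta))\,\xi_2$. Hence $f\ge0$ and $|\nabla f|^2\ge(2-O(\delta))f$ on $\mathbb R^2$.

Start at $(0,Y)$ with $Y:=\frac12e^{1+2A}$. While $|\xi_2|\ge\frac12$, each step multiplies $\xi_2$ by $-(1-\delta-hA\delta)$, and $\xi_1/\sqrt\delta$ runs through

$$0,\ 9,\ 15,\ 16,\ 20,\ 29,\ \dots$$

This phase lasts $(1+o(1))/\delta$ steps and covers a horizontal distance $(5+o(1))\delta^{-1/2}$. By Theorem 1.5, the iterates then move by at most $(\frac12+o(1))\delta^{-1/2}$. Since $\theta(f(x_0))\to Y$, the smooth trap of Lemma 3.1 shows that a factor of order $(2-h)^{-1/2}$ is also necessary for $C^\infty$ functions under the local PŁ criterion.

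**Remark 5.2** (Convex functions). The drift requires non-convexity. If $f$ is convex with $L$-Lipschitz gradient, (1.1) does not increase the distance to any minimiser. Under $(A_1)$ the iterates therefore stay within distance $2\theta(f(x_0))$ of $x_0$ for every $h<2$.

**Remark 5.3** (Remaining cases). We have not determined $\rho_n(h)$ at a fixed $h\in(1,2)$ when $n\ge2$. If only square-root parameter functions are allowed and $n\ge3$, our results give the order $(2-h)^{-1/2}$, but only place the leading constant between $\sqrt{2/3}$ and $1$.

## Appendix A. Moreau envelopes of maxima of quadratics

**Lemma A.1.** Let $K\subset\mathbb R^n$ be non-empty, closed and convex. Let $H$ be the maximum of finitely many polynomials $P_i$ of degree at most two with $\nabla^2P_i\ge-\frac12I$. Then

$$f(x):=\min_{\xi\in K}\big\{H(\xi)+\tfrac12|x-\xi|^2\big\}$$

has a $1$-Lipschitz gradient. The minimiser $\xi$ is unique, and $\nabla f(x)=x-\xi$. It is characterised by $\xi\in K$ and

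$$x-\xi\in\operatorname{conv}\{\nabla P_i(\xi):P_i(\xi)=H(\xi)\}+N_K(\xi), \tag{A.1}$$

where $N_K$ denotes the outer normal cone.

*Proof.* The objective is a maximum of smooth strongly convex functions. This gives existence, uniqueness and (A.1).

Let $\xi,\xi'$ correspond to $x,x'$, and put $g:=x-\xi$ and $g':=x'-\xi'$. Convexity of $H+\frac14|\cdot|^2$ and (A.1) give $\langle g-g',\xi-\xi'\rangle\ge-\frac12|\xi-\xi'|^2$. Hence

$$|x-x'|^2=|g-g'|^2+2\langle g-g',\xi-\xi'\rangle+|\xi-\xi'|^2\ge|g-g'|^2.$$

Using $\xi$ as a competitor for $x'$ gives $f(x')\le f(x)+\langle g,x'-x\rangle+\frac12|x'-x|^2$. This inequality, its counterpart with $x$ and $x'$ exchanged, and $|g-g'|\le|x-x'|$ show that $f$ is differentiable with $\nabla f(x)=g$. ∎
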